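\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}
\def\R{\mathbb R}
\def\e{\varepsilon}
\def\la{\langle}
\def\ra{\rangle}
\def\tto{\rightrightarrows}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{dist}

\title{\bf Global and Local Monotonicity of Operators\\ without Continuity Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\small{\bf Abstract.} Khanh, Khoa, Mart\'inez-Legaz and Mordukhovich proved that a locally monotone single-valued operator with convex domain is monotone if it is continuous on segments, and asked whether a path-connected graph can replace continuity. We first extend their theorem to a necessary and sufficient condition for the monotonicity of set-valued operators with convex domains. The criterion needs no further assumption in Banach spaces with separable duals, and for operators with weak$^*$ closed graphs over segments it holds exactly in Asplund spaces. We then answer the question in every dimension. The answer is negative from dimension two on, while for closed graphs it is positive if and only if the dimension is at most two. The planar result covers multifunctions with compact convex values. It rests on a topological theorem: a function on a convex planar set with closed and path-connected graph is continuous.}

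\section{Introduction}

Monotonicity of an operator is an inequality between any two points of its graph. In variational analysis this inequality is often available only for points that are close in the graph, that is, close in both the primal and the dual variable. One would like to know when such local information yields the global property.

The problem is elementary if only the primal variable is localized, since convexity of the domain is then enough \cite[Lemma~3.4]{CLMN}; see \cite{La,LV} for versions with exceptional sets. Localization in the graph is much weaker, because it does not detect jumps. It was studied by Khanh, Khoa, Mart\'inez-Legaz and Mordukhovich \cite{KKMM}, who proved that local monotonicity implies monotonicity for
\begin{itemize}
\item single-valued operators on locally convex spaces that have convex domains and are continuous on segments \cite[Theorem~3.1]{KKMM};
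\item multifunctions on the real line with path-connected graphs \cite[Theorem~4.4]{KKMM}.
\end{itemize}
An example with nonconvex domain \cite[Example~5.1]{KKMM} shows that the second result fails on the plane. In \cite[Section~7]{KKMM} the authors propose to extend the first result to multifunctions and to weaken its continuity assumption. They also ask whether continuity can be replaced by {\em path-connectedness of the graph}.

This paper provides such an extension and answers the question. In Theorem~\ref{crit}, continuity is replaced by a one-sided scalar condition, {\em radial submonotonicity}, which every monotone operator satisfies. That theorem contains \cite[Theorem~3.1]{KKMM}. It also covers hemicontinuous operators on Asplund spaces, and hypomonotone operators with convex domains on separable Hilbert spaces. The latter case complements \cite[Theorem~6.3]{KKMM}, where the domain is arbitrary but the operator must have closed graph and be locally {\em maximal} monotone.

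For single-valued operators with convex domains, the following table shows whether local monotonicity implies monotonicity.
\begin{center}
\begin{tabular}{l|ccc}
graph & $\dim X=1$ & $\dim X=2$ & $\dim X\ge3$\\ \hline
path-connected & yes \cite{KKMM} & no & no\\
closed and path-connected & yes \cite{KKMM} & yes & no
\end{tabular}
\end{center}

Most of the work goes into the positive result on the plane, which we prove for multifunctions with compact convex values. Its core is the continuity of functions of two variables with closed path-connected graphs. For functions of one variable, a closed connected graph suffices \cite{Bu}, but Jel\'inek \cite{Je} showed that this fails on $\R^2$. The closest positive result known to us is Pettey's theorem on one-to-one maps onto the plane \cite{Pe}, which gives continuity when the graph is closed, connected and {\em locally connected}. W\'ojcik \cite{Wo} instead restricts the shape of the discontinuity set. We need neither assumption. That the topological phenomenon is special to the plane goes back to K.~Whyburn \cite{Wh}; our example in $\R^3$ shows that local monotonicity does not restore it.

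Section~\ref{s2} fixes the monotonicity notions. Section~\ref{s3} contains the criterion and the characterization of Asplund spaces. Section~\ref{s4} treats the line and the plane, Section~\ref{s5} gives the counterexamples, and Section~\ref{s6} lists remaining problems.

Throughout, $X$ is a real Hausdorff locally convex space. Its dual $X^*$ carries a vector topology at least as fine as the weak$^*$ topology $w^*$; when $X$ is a Banach space, this is the norm topology. For $T\colon X\tto X^*$ we write $\dom T:=\{x\mid T(x)\ne\emptyset\}$ and $\gph T:=\{(x,x^*)\mid x^*\in T(x)\}$. Closed, half-open and open segments are denoted by $[p,q]$, $[p,q[$ and $]p,q[$.

\section{Monotonicity Notions for Multifunctions}\label{s2}

A subset of $X\times X^*$ is {\em monotone} if $\la x^*-y^*,x-y\ra\ge0$ for any two of its points $(x,x^*)$ and $(y,y^*)$. An operator $T\colon X\tto X^*$ is called:

{\bf(i)} {\em monotone} if $\gph T$ is monotone;

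{\bf(ii)} {\em locally monotone} if every point of $\gph T$ has a neighborhood $W\subset X\times X^*$ such that $W\cap\gph T$ is monotone;

{\bf(iii)} {\em hypomonotone}, for $X$ normed, if there is $r\ge0$ with $\la x^*-y^*,x-y\ra\ge-r\|x-y\|^2$ on $\gph T$;

{\bf(iv)} {\em radially submonotone} if for all $(x,x^*)\in\gph T$ and $y\in\dom T$ we have
\[
\liminf_{t\downarrow0}\ \inf\big\{\la v-x^*,y-x\ra\ \big|\ v\in T(x+t(y-x))\big\}\ge0 .
\]

Property (iv) is a radial version of Spingarn's submonotonicity \cite{Sp}. It follows at once from (i) or (iii). It also holds if $T$ has convex domain and is single-valued and {\em hemicontinuous} there, i.e., weak$^*$ continuous on segments.

For a segment $[p,q]\subset\dom T$, the graph of $T$ over it is
\[
G_{p,q}:=\big\{(t,v)\in[0,1]\times X^*\ \big|\ v\in T(p+t(q-p))\big\}.
\]

We use the following description of Asplund spaces \cite{NP,Na}. A Banach space $X$ is Asplund if and only if every nonempty weak$^*$ compact set $K\subset X^*$ has nonempty relatively weak$^*$ open subsets of arbitrarily small diameter. In this case the identity map of each such $K$ has a point of weak$^*$-to-norm continuity. All reflexive spaces are Asplund.

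\section{Global and Local Monotonicity of Operators with Convex Domains}\label{s3}

Here is the criterion. Its assumption (a) holds for {\em every} operator when $X$ is a Banach space with separable dual.

\begin{Theorem}\label{crit}
Let $T\colon X\tto X^*$ have convex domain. Assume that for any distinct $p,q\in\dom T$ one of the following holds:

{\bf(a)} $G_{p,q}$ is a Lindel\"of space.

{\bf(b)} $X$ is Asplund and $G_{p,q}$ is closed in $[0,1]\times(X^*,w^*)$.

\noindent Then $T$ is monotone if and only if it is locally monotone and radially submonotone.
\end{Theorem}

\begin{proof}
Necessity is clear. Suppose that $T$ has both properties but is not monotone. Then there are $p\ne q$ such that, with
\[
a(v):=\la v,q-p\ra,\qquad T_t:=T(p+t(q-p)),\qquad G:=G_{p,q},
\]
we have $\alpha:=a(v_1)<a(v_0)=:\beta$ for some $v_0\in T_0$ and $v_1\in T_1$. Radial submonotonicity gives, for each $v\in T_t$,
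\begin{equation}\label{sides}
\limsup_{s\uparrow t}\ \sup a(T_s)\le a(v)\ \text{ if }t>0,\qquad
a(v)\le\liminf_{s\downarrow t}\ \inf a(T_s)\ \text{ if }t<1 .
\end{equation}
As in the proof of Zygmund's monotonicity lemma \cite[Chapter~VI]{Sa}, consider the last passage times
\[
t_c:=\sup\big\{t\in[0,1[\ \big|\ a(v)\ge c\text{ for some }v\in T_t\big\},\qquad c\in\,]\alpha,\beta[ .
\]
The first inequality in \eqref{sides}, applied to $v_1$, gives $t_c<1$. The second then gives $a\le c$ on $T_{t_c}$. Moreover, $a(v)\ge c$ for some $v\in T_{t_c}$: this is obvious if the supremum is attained, and follows from the first inequality otherwise. Thus $\max a(T_{t_c})=c$. The nonincreasing map $c\mapsto t_c$ is therefore injective, hence strictly decreasing. Put
\[
E:=\big\{(t_c,v)\in G\ \big|\ c\in\,]\alpha,\beta[,\ a(v)=c\big\},
\]
and regard $a$ as a function on $G$. Then $a(E)=\,]\alpha,\beta[$, and two points of $E$ with different values of $a$ violate the monotonicity inequality. By local monotonicity,
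\begin{equation}\label{const}
\text{each point of $G$ has a neighborhood $W$ such that $a$ is constant on $E\cap W$.}
\end{equation}
In case (a) it follows that $a(E)$ is countable, a contradiction.

In case (b), choose a Cantor set $P\subset\,]\alpha,\beta[$ avoiding the countably many discontinuities of $c\mapsto t_c$. The sets
\[
E_n:=\{(t,v)\in G\mid a(v)\in P,\ t=t_{a(v)},\ \|v\|\le n\}\subset E
\]
are weak$^*$ compact, and their images under $a$ cover $P$. Hence some $a(E_n)$ is uncountable and contains a nonempty perfect set $P'$. By Zorn's lemma there is a minimal weak$^*$ compact set $F\subset E_n$ with $a(F)=P'$.

On $F$, the coordinate $t$ is a weak$^*$ continuous function of $v$. Applying \eqref{const} at a point of weak$^*$-to-norm continuity, we find a nonempty relatively weak$^*$ open set $O\subset F$ on which $a$ is constant. The compact set $a(F\setminus O)$ omits at most one point of the perfect set $P'$, so it equals $P'$. This contradicts the minimality of $F$.
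\end{proof}

The single-valued case of assertion (iii) below is \cite[Theorem~3.1]{KKMM}.

\begin{Corollary}\label{cor}
A locally monotone operator $T\colon X\tto X^*$ with convex domain is monotone in each of the following cases:

{\bf(i)} $X$ is Asplund, and $T$ is single-valued and hemicontinuous on its domain.

{\bf(ii)} $X$ is a Banach space with separable dual, and $T$ is hypomonotone.

{\bf(iii)} $T$ has convex values, and all the sets $G_{p,q}$ are compact.
\end{Corollary}

\begin{proof}
Cases (i) and (ii) follow from (b) and (a), respectively. In case (iii), (a) holds and we must check radial submonotonicity. If it fails at $(p,p^*)\in\gph T$ toward $q\in\dom T$, then, in the notation above, there are $\delta>0$ and $(t_k,v_k)\in G_{p,q}$ with $0<t_k\to0$ and $a(v_k)\le a(p^*)-\delta$. This sequence has a cluster point $(0,v)\in G_{p,q}$, and $a(v)<a(p^*)$.

Let $W$ be a neighborhood of $(p,v)$ in which $\gph T$ is monotone. Choose $w\in\,]v,p^*[\,\subset T(p)$ with $(p,w)\in W$. As $a(w)>a(v)$, there is $k$ with $(p+t_k(q-p),v_k)\in W$ and $a(v_k)<a(w)$. Then $\la v_k-w,t_k(q-p)\ra<0$, a contradiction.
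\end{proof}

The class of Banach spaces in (b) cannot be enlarged.

\begin{Theorem}\label{asp}
On every non-Asplund Banach space $X$ there is a hypomonotone, locally monotone operator that is not monotone, whose domain is a segment, and whose graph is compact in $X\times(X^*,w^*)$.
\end{Theorem}

\begin{proof}
Fix $d\in X$ and $d^*\in X^*$ with $\|d\|=\la d^*,d\ra=1$. The hyperplane $\ker d^*$ is not Asplund, and its dual can be identified with $d^\perp:=\{v\in X^*\mid\la v,d\ra=0\}$. So there are $\e>0$ and a nonempty weak$^*$ compact set $K\subset d^\perp$ all of whose nonempty relatively weak$^*$ open subsets $O$ have diameter greater than $\e$.

We use the usual dyadic construction, cf.\ \cite{Na}. Each such $O$ contains $v,w$ with $\la v-w,z\ra>\e$ for some unit vector $z$. Hence it contains the weak$^*$ closures of two nonempty relatively open sets, these closures being at distance at least $\e$. Iterating, we get a weak$^*$ compact set $K_0\subset K$ and a weak$^*$ continuous surjection $\sigma\colon K_0\to\{0,1\}^{\mathbb N}$ such that $\|v-w\|\ge\e$ whenever $\sigma(v)\ne\sigma(w)$.

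Put $\tau(v):=\sum_{n\ge1}2^{-n}\sigma_n(v)$ and define
\[
\gph T:=\big\{\big(\tau(v)d,\ v-\tau(v)d^*\big)\ \big|\ v\in K_0\big\}.
\]
This graph is compact in $X\times(X^*,w^*)$, its domain is $[0,d]$, and $\la x^*-y^*,x-y\ra=-\|x-y\|^2$ on it. So $T$ is hypomonotone and not monotone. The parameter $v=x^*+\la d^*,x\ra d^*$ is a norm continuous function of $(x,x^*)$. Hence $x$ is locally constant on $\gph T$, and $T$ is locally monotone.
\end{proof}

\begin{Example}\rm
Corollary~\ref{cor}(i) also fails in general Banach spaces. On $X=C[0,1]$, let $T(x)$ be the Dirac measure at $\min\{1,|x(0)|\}$. This operator is norm-to-weak$^*$ continuous. It is locally monotone because distinct Dirac measures are at distance $2$. For $y(s):=1-s$, however, $\la T(y)-T(0),y\ra=-1$.
\end{Example}

\section{Monotonicity of Set-Valued Operators on the Line and on the Plane}\label{s4}

We turn to connectedness assumptions. On the line, the path-connectedness in \cite[Theorem~4.4]{KKMM} can be weakened.

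\begin{Proposition}\label{line}
A locally monotone operator $T\colon\R\tto\R$ with connected graph is monotone.
\end{Proposition}

\begin{proof}
Suppose that $S:=\gph T$ is not monotone. Let $z\in S$, and let $W$ be an open neighborhood of $z$ with $S\cap W$ monotone. Then $S\cap W$ lies in a maximal monotone graph, which is the image of a topological embedding $\Gamma\colon\R\to\R^2$ with $\Gamma(0)=z$ (Minty's parametrization, see \cite[Chapter~12]{RW}). Take $\delta>0$ with $\Gamma([-\delta,\delta])\subset W$.

The set $\{s\in[-\delta,\delta]\mid\Gamma(s)\notin S\}$ is an interval, possibly empty. Otherwise some $S\cap\Gamma([s_1,s_2])$ would be nonempty, open and closed in $S$, giving $S\subset W$. It follows that $z$ has a path-connected neighborhood in $S$. Hence the connected set $S$ is path-connected, contrary to \cite[Theorem~4.4]{KKMM}.
\end{proof}

The planar case requires some topology. A {\em continuum} is a nonempty compact connected metrizable space. The {\em hull} $\widehat K$ of a compact set $K\subset\R^2$ is the union of $K$ and the bounded components of its complement, and $K$ is {\em full} if $\widehat K=K$. The hull is full, and it lies in every convex set and every full compact set containing $K$. Besides the Jordan curve theorem, we use the following classical facts; see \cite{Ku,Nad}.
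\begin{itemize}
\item[(T1)] (Borsuk, Eilenberg) A continuous map from a full compact set into the unit circle has a continuous argument.
\item[(T2)] (Janiszewski) If the union of two planar continua is full, then their intersection is connected or empty.
\item[(T3)] A continuum containing a proper subcontinuum with nonempty interior is the union of two proper subcontinua.
\item[(T4)] Given a continuous real function on a continuum, collapse each component of each level set to a point. The quotient is a continuum, and preimages of its subcontinua are continua.
\item[(T5)] (Deletion of loops) For a path $\gamma$ with distinct endpoints there is an arc $\gamma\circ\sigma$ with the same endpoints, where $\sigma\colon[0,1]\to[0,1]$ is nondecreasing but possibly discontinuous.
\end{itemize}

In the next four propositions, {\em $C\subset\R^2$ is convex, and the graph of $f\colon C\to[0,\infty[$ is closed in $C\times\R$ and path-connected}. Thus, if $x_k\to x$ in $C$, the only possible finite cluster value of $f(x_k)$ is $f(x)$. Preimages of compact intervals under $f$ are closed in $C$.

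A set or path in $C$ is {\em tame} if $f$ is bounded on it. The restriction of $f$ to a tame set is continuous. So path-connectedness of the graph means that any two points of $C$ are joined by a tame path. An {\em escape segment} is a segment $[u,a]\subset C$, $u\ne a$, such that the restriction of $f$ to $[u,a[$ is continuous and tends to $\infty$ at $a$.

\begin{Proposition}\label{escape}
Let $B\subset C$ be convex. If $f|_B$ is discontinuous, then $B$ contains an escape segment.
\end{Proposition}

\begin{proof}
There are $x_k\to x$ in $B$ with $f(x_k)\to\infty$. If all the segments $[x,x_k]$ were tame, $f$ would take the value $f(x)+1$ at points tending to $x$, which is impossible. So $B$ contains a segment $I$ that is not tame.

The set $Z$ of points near which $f|_I$ is unbounded is nonempty and compact, and $f|_I$ is continuous off $Z$. By Baire's theorem there are $z\in Z$, a relatively open subinterval $W\ni z$ of $I$, and $M$ such that $f\le M$ on $Z\cap W$. Shrink $W$ around $z$ so that $f\ne M+1$ on $W$, and pick $u\in W$ with $f(u)>M+1$. Then $u\notin Z$. Let $a$ be the point of $Z\cap[u,z]$ nearest to $u$. On $[u,a[$ the function $f$ is continuous and hence exceeds $M+1$, while $f(a)\le M$. Therefore it tends to $\infty$ at $a$.
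\end{proof}

For $\Delta\subset C$ and $x,y\in\Delta$, put
\[
d_\Delta(x,y):=\inf\Big\{\sup_\gamma f\ \Big|\ \gamma\text{ is a path in $\Delta$ from $x$ to $y$}\Big\}\in[0,\infty].
\]

\begin{Proposition}\label{taut}
Let $a\ne u$, $d_\Delta(a,u)<\infty$ and $\e>0$. There is a tame arc $\gamma\subset\Delta$ from $a$ to $u$ such that, for all $x,y\in\gamma$, we have $f\le d_\Delta(x,y)+\e$ on the subarc between $x$ and $y$.
\end{Proposition}

\begin{proof}
Put $\delta:=\e/2$. For a tame path $\gamma$ from $a$ to $u$ in $\Delta$ and an integer $j\ge0$, let $n_j(\gamma)$ be the largest $n$ for which there is a system $s_1<t_1<\dots<s_n<t_n$ with
\[
f(\gamma(s_i))\le j\delta,\qquad f(\gamma(t_i))\ge(j+1)\delta .
\]
Since $f\circ\gamma$ is uniformly continuous, these numbers are finite and vanish for large $j$. Finitely supported sequences of nonnegative integers are well-ordered by comparison at the largest index where they differ. Choose $\gamma$ with the least sequence $(n_j(\gamma))$. Deleting loops increases no $n_j$, so by (T5) we may assume that $\gamma$ is an arc.

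Suppose the assertion fails for $x=\gamma(s)$ and $y=\gamma(t)$, where $s<t$. Let $j$ be the least integer with $j\delta>d_\Delta(x,y)$. Then $f(\gamma(m))>(j+1)\delta$ for some $m\in\,]s,t[$. Replace $\gamma|_{[s,t]}$ by a path in $\Delta$ on which $f<j\delta$, and call the result $\gamma'$.

A system for $\gamma'$ at a level $l\ge j$ has no $t_i$ in $[s,t]$. In its first pair with $t_i>t$, if there is one, replace $s_i$ by $t$. This gives a system for $\gamma$, so $n_l(\gamma')\le n_l(\gamma)$. For $l=j$ we can also insert the pair $(s,m)$, so $n_j(\gamma')<n_j(\gamma)$. This contradicts the choice of $\gamma$.
\end{proof}

We now show that a discontinuity of $f$ would persist on a continuum whose interior contains none.

\begin{Proposition}\label{Y}
If $f$ is discontinuous, then there is a full continuum $Y\subset C$ such that:

{\bf(i)} Any two points of $Y$ lie in a tame subcontinuum of $Y$.

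{\bf(ii)} $f$ is continuous on $\inte Y$.

{\bf(iii)} $Y$ is not tame.
\end{Proposition}

\begin{proof}
Call a closed Jordan domain $\Delta\subset C$ {\em admissible} if its boundary consists of an escape segment $[u,a]$ and a tame arc from $a$ to $u$. For each $c$, the set $\partial\Delta\cap\{f\le c\}$ then lies in a tame subarc of $\partial\Delta$. A path in $C\cap\{f\le c\}$ joining two points of $\Delta$ can be rerouted along this subarc between its first and last visits to $\partial\Delta$. Hence
\begin{equation}\label{bound}
d_\Delta\ \text{ is bounded on }\ \{(x,y)\in\Delta\times\Delta\mid d_C(x,y)<c\}\ \text{ for every }c .
\end{equation}
In particular, $d_\Delta$ is finite.

\smallskip\noindent{\bf Step 1.} {\em Let $\Delta$ be $C$ or an admissible domain, let $B\subset\Delta$ be convex with $f|_B$ discontinuous, and let $L,\e>0$. Then there is an admissible $\Delta'\subset\Delta$ such that $\partial\Delta'$ meets $B$ and}
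\begin{equation}\label{cut}
d_{\Delta'}(x,y)\le d_\Delta(x,y)+\e\quad\text{for all }x,y\in\Delta'\text{ with }d_\Delta(x,y)<L .
\end{equation}
Take an escape segment $[u,a]\subset B$ and shorten it so that $f>L$ on $[u,a[$. Let $\gamma$ be the arc from Proposition~\ref{taut}. As $\gamma$ is tame, the set $\gamma\cap[u,a[$ stays away from $a$ and is thus compact. Stop $\gamma$ at its first point in this set, and rename that point $u$. Now $\gamma\cup[u,a]$ is a Jordan curve, and it bounds an admissible domain $\Delta'\subset\Delta$.

Consider a path in $\Delta$ between two points of $\Delta'$ with $\sup f=c<L$. It avoids $[u,a[$. If it meets $\partial\Delta'$, its first and last visits $x',y'$ therefore lie on $\gamma$, and $d_\Delta(x',y')\le c$. Replacing the part between them by a subarc of $\gamma$ gives a path in $\Delta'$ on which $f\le c+\e$. This proves \eqref{cut}.

\smallskip\noindent{\bf Step 2.} {\em Construction of $Y$.} Step~1 with $\Delta=B=C$ gives an admissible domain $\Delta_1$. Let $B_1,B_2,\dots$ be open discs forming a base of $\R^2$, and put $L_0:=0$. Given $\Delta_k$, use \eqref{bound} to choose $L_k\ge L_{k-1}+1$ such that
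\[
d_{\Delta_k}(x,y)<L_k\quad\text{whenever }x,y\in\Delta_k\text{ and }d_C(x,y)<k .
\]
If $B_k\subset\Delta_k$ and $f|_{B_k}$ is discontinuous, let $\Delta_{k+1}$ be given by Step~1 for the data $\Delta_k$, $B_k$, $L_k$, $2^{-k}$. Otherwise put $\Delta_{k+1}:=\Delta_k$. The continuum $Y:=\bigcap_k\Delta_k$ is full, since its complement is an increasing union of connected sets.

\smallskip\noindent{\bf Step 3.} {\em Properties of $Y$.} Let $x,y\in Y$ and $k>d_C(x,y)$. Induction based on \eqref{cut} gives
\[
d_{\Delta_j}(x,y)<L_k+\sum_{i=k}^{j-1}2^{-i}\le\min\{L_j,\,L_k+1\}\qquad(j\ge k).
\]
So the components of $x$ in the compact sets $\Delta_j\cap\{f\le L_k+1\}$ form a decreasing sequence of continua containing $y$. Their intersection verifies (i).

If $B_k\subset Y$, then $B_k$ misses $\partial\Delta_{k+1}$. Hence Step~1 was not used at stage $k$, and $f|_{B_k}$ is continuous. This gives (ii).

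Finally, fix $x\in Y$ and $c\ge f(x)$. Each $\Delta_k$ contains a tame path from $x$ to a point where $f>c$. The decreasing compact sets $\Delta_k\cap\{f=c\}$ are thus nonempty, so $f$ takes the value $c$ on $Y$. This gives (iii).
\end{proof}

\begin{Proposition}\label{seg}
Let $Y\subset C$ be a full continuum with properties {\rm(i)} and {\rm(ii)} of Proposition~{\rm\ref{Y}}. Then every segment in $Y$ is tame.
\end{Proposition}

\begin{proof}
By Proposition~\ref{escape}, it suffices to exclude escape segments. Let $[u,a]\subset Y$ be one, and let $K\subset Y$ be a continuum containing $u$ and $a$ on which $f\le N$. Replacing $u$ by the point of $K\cap[u,a[$ nearest to $a$, we may assume that $K$ misses $]u,a[$. Let $F\subset Y$ be the hull of $K\cup[u,a]$. The set $R:=F\setminus(K\cup[u,a])$ is open, so $R\subset\inte Y$. Define
\[
g:=\exp\big(2\pi i\,\min\{1,\max\{0,f-N-1\}\}\big)\quad\text{on }F.
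\]
Near each point of $K$ the function $f$ avoids $[N+1,N+2]$, and so $g=1$ there. A continuous argument of $g$ would be constant on $K$ and would increase by $2\pi$ along $[u,a]$, which is impossible. By (T1), $g$ is discontinuous at some $p\in F$. This point is not in $K$, and by (ii) it is not in $R$. Thus $p\in\,]u,a[$ and $f|_F$ is discontinuous at $p$. In particular $p\notin\inte Y$. We have shown that
\begin{equation}\label{noint}
\text{no escape segment $[u,a]\subset Y$ satisfies }\ ]u,a[\,\subset\inte Y .
\end{equation}

A small disc centered at $p$ misses $K$. The segment divides it into two open half-discs, each contained in $R$ or disjoint from $F$. Since $f$ is continuous along $]u,a[$, it is unbounded near $p$ on one such half-disc $H\subset R$. Reduce the radius so that $f\ne f(p)+1$ on $H$. As $f$ is continuous on the connected set $H$, we get $f>f(p)+1$ there. Hence $f(x)\to\infty$ as $x\to p$ in $H$. For any $w\in H$, the segment $[w,p]$ now contradicts \eqref{noint}.
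\end{proof}

\begin{Theorem}\label{top}
Let $C\subset\R^2$ be convex. If the graph of $f\colon C\to[0,\infty[$ is closed in $C\times\R$ and path-connected, then $f$ is continuous.
\end{Theorem}

\begin{proof}
Suppose not, and take $Y$ from Proposition~\ref{Y}. A {\em fiber} is a component of the intersection of $Y$ with a vertical line, and a set is {\em saturated} if it is a union of fibers. Let $\Phi$ be the quotient map collapsing the fibers, as in (T4).

\smallskip\noindent{\bf Step 1.} {\em If $K\subset Y$ is a tame continuum, then so is $\Phi^{-1}(\Phi(K))$.} This set is a continuum by (T4). If it is not tame, there are vertical segments $[x_k,y_k]\subset Y$ with $x_k\in K$ and $f(y_k)\to\infty$. We may assume that $x_k\to x$ and $y_k\to y$, so $[x,y]\subset Y$. By Proposition~\ref{seg}, $f$ is continuous on $[x_k,y_k]$. Hence it takes any given value $c>\max_Kf$ on $[x_k,y_k]$ for large $k$, and therefore on $[x,y]$. This contradicts the tameness of $[x,y]$.

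Fix $o\in Y$ and apply this to the components of $o$ in $Y\cap\{f\le N\}$, for integers $N\ge f(o)$. We obtain an increasing sequence of tame saturated continua $K_N$. They cover $Y$ by Proposition~\ref{Y}(i).

\smallskip\noindent{\bf Step 2.} {\em For each saturated continuum $S$, the nonempty sets $S\cap K_N$ are continua and $f(S)$ is an interval.} Every saturated compact set $A\subset Y$ is full. Indeed, each point of $\widehat A$ is joined to $A$ by a vertical segment in $\widehat A\subset Y$, and so belongs to $A$. Applying (T2) to $S\cup K_N$ gives the first claim. Thus $S$ is an increasing union of tame continua, which gives the second.

\smallskip\noindent{\bf Step 3.} Consider the family of saturated continua that are not tame. It contains $Y$. The intersection of a chain in this family is a saturated continuum; let $x$ be one of its points. By Step~2, each member of the chain meets $\{f=c\}$ for every $c\ge f(x)$. By compactness so does the intersection, which is thus not tame. Zorn's lemma gives a minimal member $S$ of the family.

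By Baire's theorem, some continuum $\Phi(S\cap K_N)$ has nonempty interior in $\Phi(S)$. It is a proper subcontinuum, because $S\cap K_N$ is saturated and tame. By (T3) and (T4), $S$ is the union of two proper saturated subcontinua. Both are tame by minimality. Hence $S$ is tame, a contradiction.
\end{proof}

The planar monotonicity theorem follows by reducing a multifunction to a scalar function that measures its size.

\begin{Theorem}\label{plane}
Let $T\colon\R^2\tto\R^2$ have convex domain $C$ and compact convex values, and let $\gph T$ be closed in $C\times\R^2$ and path-connected. If $T$ is locally monotone, then it is monotone.
\end{Theorem}

\begin{proof}
Write $I(x):=\{\|v\|\mid v\in T(x)\}=[m(x),M(x)]$ for $x\in C$. The graph of $I$ is closed in $C\times\R$. Consequently,
\begin{equation}\label{mM}
\text{if $x_k\to x$ in $C$ and $m(x_k)$ is bounded, then $M(x_k)$ is bounded,}
\end{equation}
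since otherwise $I(x)$ would contain all large numbers.

We define continuous functions $N_k$ on $C$, starting with $N_0:=0$. Given $N_k$, the function equal to $M$ on $\{m\le N_k\}$ and to $0$ elsewhere is locally bounded by \eqref{mM}. A partition of unity then gives a continuous $N_{k+1}\ge N_k+1$ with $N_{k+1}>M$ on $\{m\le N_k\}$. Consider the relatively closed sets
\[
A_k:=\{x\in C\mid N_k(x)\in I(x)\},\qquad S_k:=\{x\in C\mid I(x)\cap[N_k(x),N_{k+1}(x)]\ne\emptyset\}.
\]
The $A_k$ are pairwise disjoint, and the $S_k$ cover $C$. Since $I(x)$ is an interval, $S_k\cap S_{k+1}=A_{k+1}$ and $S_k\cap S_l=\emptyset$ for $l\ge k+2$. By Urysohn's lemma there are continuous functions $S_k\to[k,k+1]$ equal to $k$ on $A_k$ and to $k+1$ on $A_{k+1}$. Together they define $f\colon C\to[0,\infty[$. Its graph is a locally finite union of closed subsets of $C\times\R$, hence closed. Moreover,
\[
m(x)\le k\ \Longrightarrow\ f(x)\le k+1,\qquad f(x)\le k\ \Longrightarrow\ m(x)\le N_{k+1}(x).
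\]
By the first implication, paths in $\gph T$ project to paths on which $f$ is bounded. So the graph of $f$ is path-connected, and $f$ is continuous by Theorem~\ref{top}. By the second implication and \eqref{mM}, $T$ is locally bounded on $C$. All the sets $G_{p,q}$ are therefore compact, and Corollary~\ref{cor}(iii) applies.
\end{proof}

\section{Path-Connected Graphs Do Not Suffice in General}\label{s5}

Two single-valued examples show that neither the closedness of the graph nor the restriction on the dimension can be removed from Theorem~\ref{plane}.

\begin{Example}\label{ex2}
There is a bounded, locally monotone mapping $T\colon\R^2\to\R^2$ with path-connected graph that is not monotone.
\end{Example}

\begin{proof}
Let $e(\theta):=(\cos\theta,\sin\theta)$ and $\psi(\theta):=\theta e(\theta)+e'(\theta)$, so that $\psi'(\theta)=\theta e'(\theta)$. Define
\[
T(re(\theta)):=\psi(\theta)\quad\text{for }(r,\theta)\in\Omega:=\big(\,]0,\infty[\,\times[0,2\pi[\,\big)\cup\{(0,0)\}.
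\]
The graph is a continuous image of the convex set $\Omega$, so it is path-connected. Since $\|\psi(\theta)\|^2=1+\theta^2$, the angle $\theta$ is a continuous function on the graph. For $\theta,\eta\ge0$ with $|\theta-\eta|\le\pi$ we have
\[
\la\psi(\theta)-\psi(\eta),e(\theta)\ra=\int_\eta^\theta s\sin(\theta-s)\,ds\ge0 .
\]
Exchanging $\theta$ and $\eta$ and combining the two inequalities, we get $\la\psi(\theta)-\psi(\eta),re(\theta)-r'e(\eta)\ra\ge0$ for all $r,r'\ge0$. So $T$ is locally monotone. On the other hand, $T(6,0)=(0,1)$ and $T(0,-1)=(1,-3\pi/2)$, whence
\[
\la T(6,0)-T(0,-1),(6,1)\ra=\tfrac{3\pi}2-5<0 .\qedhere
\]
\end{proof}

\begin{Example}\label{ex3}
There is a locally monotone mapping $T\colon\R^3\to\R^3$ with closed and path-connected graph that is not monotone.
\end{Example}

\begin{proof}
{\bf Step 1.} {\em A barrier.} Let $H=\{x\mid\la x,\nu\ra\ge0\}$ with $\|\nu\|=1$, and let $F\subset\partial H$ be nonempty and closed. On $H\setminus F$ put
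\[
\delta(x):=\dist(x-\la x,\nu\ra\nu,F),\quad \rho(x):=\la x,\nu\ra+\delta(x)^2,\quad b(x):=\min\{0,\log(2\rho(x))\}\,\nu .
\]
The map $b$ is continuous, and $\|b(x)\|\to\infty$ as $x$ tends to a point of $F$. It vanishes near each point of $\partial H$ at distance at least $1$ from $F$.

Let $x,x+z\in\inte H$ and $\eta:=\la z,\nu\ra$. The function $t\mapsto\la b(x+tz),z\ra$ is Lipschitz on $[0,1]$. Almost everywhere its derivative is either $0$ or
\[
\frac{\eta(\eta+2\delta\dot\delta)}{\rho}\ \ge\ \frac{\eta^2}{\rho}-\frac{2|\eta|\,\|z\|}{\sqrt\rho}\ \ge\ -\|z\|^2,
\]
because $|\dot\delta|\le\|z\|$ and $\delta^2\le\rho$. Hence $x\mapsto x+b(x)$ is monotone on $\inte H$, and by continuity on $H\setminus F$.

\smallskip\noindent{\bf Step 2.} {\em A decomposition of $\R^3$.} Let $\Pi_1,\Pi_2,\Pi_3$ be closed half-planes bounded by the vertical axis $\ell$, at mutual angles $2\pi/3$. For $i=1,2,3$, with subscripts read modulo $3$, let
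\begin{itemize}
\item $Q_i$ be the closed convex wedge bounded by $\Pi_{i+1}$ and $\Pi_{i+2}$;
\item $B_i$ be the open unit ball centered at $c_i:=(0,0,3i)$;
\item $w_i$ be the closed radius of $B_i$ that lies in $\Pi_i$ and is perpendicular to $\ell$;
\item $D_i:=(\Pi_i\cap B_i)\setminus(\ell\cup w_i)$, a pair of open quarter-discs.
\end{itemize}
Define
\[
P_i:=\inte Q_i\cup(Q_i\cap B_i)\cup D_{i+1},\qquad
K:=\Big(\bigcup_j\Pi_j\setminus\bigcup_jB_j\Big)\cup w_1\cup w_2\cup w_3 .
\]
These four sets cover $\R^3$, the $P_i$ are pairwise disjoint, and $K\cap P_i=\{c_i\}$. The set $K$ is closed and path-connected. Each $P_i$ is path-connected, since $\inte Q_i\subset P_i\subset Q_i$. Finally, $F_i:=Q_i\setminus P_i$ is a closed subset of $\partial Q_i$ that misses $B_i$.

\smallskip\noindent{\bf Step 3.} {\em The operator.} The wedge $Q_i$ is the intersection of two half-spaces. Let $b_i$ be the sum of their barriers for the sets $F_i\cap\Pi_{i+1}$ and $F_i\cap\Pi_{i+2}$, respectively. Then $b_i$ is continuous on $P_i$ and vanishes near $c_i$. Its norm tends to $\infty$ at each point of $F_i$, since the two normals are linearly independent. Put
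\[
T(x):=2x\ \text{ on }K,\qquad T(x):=2x+b_i(x)\ \text{ on }P_i .
\]
The graphs of $T$ over $K,P_1,P_2,P_3$ are closed, path-connected and, by Step~1, monotone. The only points lying in two of them are the points $(c_i,2c_i)$, and near these $\gph T$ is contained in the graph of $x\mapsto2x$. Hence $\gph T$ is closed and path-connected, and $T$ is locally monotone.

A monotone operator on $\R^3$ with full domain is locally bounded \cite[Chapter~12]{RW}, whereas $T$ is unbounded near each point of $F_1$. So $T$ is not monotone.
\end{proof}

The question in \cite[Section~7]{KKMM} can now be answered for every space.

\begin{Theorem}\label{answer}
Consider locally monotone operators $T\colon\dom T\to X^*$ with convex domain in $X$.

{\bf(i)} All such operators with path-connected graph are monotone if and only if $\dim X\le1$.

{\bf(ii)} All such operators with closed and path-connected graph are monotone if and only if $\dim X\le2$.
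\end{Theorem}

\begin{proof}
Sufficiency follows from Proposition~\ref{line} and Theorem~\ref{plane}. Let $\dim X\ge n$, where $n=2$ or $3$, and let $T$ be the mapping of Example~\ref{ex2} or \ref{ex3}, respectively. Take a continuous linear surjection $A\colon X\to\R^n$ and put $\widetilde T:=A^*\circ T\circ A$. The adjoint $A^*$ is a homeomorphism onto a closed subspace of $X^*$. Thus $\gph\widetilde T$ is homeomorphic to $\ker A\times\gph T$, and it is closed when $\gph T$ is. The identity
\[
\la\widetilde T(x)-\widetilde T(y),x-y\ra=\la T(Ax)-T(Ay),Ax-Ay\ra
\]
shows that $\widetilde T$ is locally monotone but not monotone.
\end{proof}

\section{Conclusions and Future Research}\label{s6}

For operators with convex domains, radial submonotonicity is exactly what separates local from global monotonicity under either assumption of Theorem~\ref{crit}. Path-connectedness of the graph can replace continuity only on the line, or on the plane if the graph is also closed.

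Three questions are not settled here. Does Theorem~\ref{plane} hold for unbounded convex values? Does it hold for closed graphs that are merely connected? In view of \cite{Je}, a proof of the latter would have to use monotonicity to obtain local boundedness. Finally, the operators in Theorem~\ref{asp} are set-valued, and it remains to describe the Banach spaces in which Corollary~\ref{cor}(i) is valid.

\end{document}
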